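# Certifiably Robust Neural ODEs Guarantee Exactly Two Thirds of the $\ell_\infty$ Margin

Claude

*Autonomous unpublished manuscript*

***Abstract*— Barrier functions can certify that a neural ordinary differential equation (NODE) resists adversarial attacks. We determine how much robustness such a model can attain. Consider datasets in $\mathbb R^d$ with between $d^2$ and $\exp(d^{o(1)})$ points, and NODEs with state dimension $d$. As $d\to\infty$, the fraction of the optimal robust radius that can always be certified tends to $1$ for $\ell_p$ attacks with $p<\infty$, and to exactly $2/3$ for $\ell_\infty$ attacks. The loss is caused by the flow itself: whenever some NODE is robust, one with a barrier certificate exists. For arbitrary distributions, we also prove that the worst-case loss in robustness probability at a fraction $\rho$ of a reference radius lies between $(\rho/40)^{\lfloor d/2\rfloor}$ and $(40\rho)^{\lfloor d/2\rfloor}$.**

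## I. INTRODUCTION

A NODE classifies an input by transporting it along a learned flow and applying a linear readout [2]. Trajectories of a flow cannot cross. This fact has been read in two ways:

1) *As a source of robustness.* It has been proposed as an explanation for the resistance of NODEs to perturbations [3]. Stability and invariance conditions have been used to strengthen that resistance [4, 5]. Yang, Jia, Zhang and Jin [1] train a NODE jointly with a barrier certificate and bound the probability that the certificate holds on unseen data.
2) *As a limit on expressivity.* A flow cannot separate nested classes [6] or linked manifolds [7]. It can separate classes contained in disjoint embedded balls [8], and in particular any finite set of points in dimension at least two [9].

Robustness requires classifying a whole ball around each point, and a finite union of balls can be linked with another. The second reading therefore limits the first. Indeed, [1, Remark 7] cautions that a NODE robust on all training data may not exist, and [1, Sec. VI] asks about the necessity of the certificate. This study determines the attack radius up to which a certified NODE always exists.

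Our key insight is that a flow can make room for its own computation. In high dimension, a class can be flattened in many directions without touching the other classes. These directions can then store a destination for each point, from which it escapes along a straight ray. For $\ell_\infty$ attacks this succeeds below two thirds of the margin, and at two thirds a small linked dataset appears. Our contributions are:

- A converse theorem: barrier certificates and time-invariant dynamics cost no robustness (Theorem 1).
- The exact asymptotic fraction of the margin that NODEs guarantee, for every $\ell_p$ norm (Theorem 2, the main result).
- Upper and lower bounds, with matching exponent, on the robustness probability lost on arbitrary distributions (Theorem 3).

**Contextualization of contributions.** The closest work is that of Ren and Lim [7], who show that linked manifolds cannot be classified by flows or by narrow monotone networks. We use the same obstruction. The results of [6, 7, 8] are qualitative and do not relate separability to the attack radius, the margin or the sample size. Those quantities appear in work on robust memorization [10, 11], which studies the width of ReLU networks. To our knowledge, the threshold $2/3$ is new for both models. Our proofs borrow the deformation onto a grid skeleton from Federer and Fleming [13], Maurey's sampling argument [14], and the use of spare coordinates as registers [15]. Random partitions were used for robust classification, without a topological constraint, in [12].

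Sec. II fixes the model. Sec. III reduces certification to geometry, and Sec. IV states the main results. Sec. V gives the extremal dataset, and Sec. VI concludes. The remaining proofs are in the Appendix.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $z_I$ for the restriction of $z$ to the coordinates in $I$. Throughout, $d\ge2$, $m=\lfloor d/2\rfloor$, and diffeomorphisms are smooth.

## II. PRELIMINARIES

### A. Neural ODEs

A NODE $\theta=(f,T,W)$ consists of a Lipschitz vector field on $\mathbb R^d$, a horizon $T$, and a readout $W\in\mathbb R^{K\times d}$. Its state solves

$$\dot z(t,x)=f(z(t,x)),\qquad z(0,x)=x. \tag{1}$$

As in [1], let $h_y(z)=[Wz]_y-\max_{k\ne y}[Wz]_k$. The input $x$ receives the label $y$ if $h_y(z(T,x))>0$. The sets $\{h_y>0\}$ are disjoint, open and convex.

### B. Attack model and margin

Fix $p\in[1,\infty]$. A NODE is *robust* at $(x,y)$ with radius $\varepsilon$ if $x+\delta$ receives the label $y$ whenever $\|\delta\|_p\le\varepsilon$.

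The *margin* $\gamma>0$ of a dataset is half the least $\ell_p$ distance between points with different labels. The nearest-neighbor rule is robust on the whole dataset at every radius below $\gamma$, and no classifier is at radius $\gamma$.

## III. METHODOLOGY

### A. Robustness certificate

We say that $\theta$ *certifies* a set $S$ with label $y$ if, for all $x\in S$ and almost all $t\ge T$,

$$h_y(z(t,x))\ge1,\qquad |\dot h_y(z(t,x))|\le\tfrac12. \tag{2}$$

It certifies $(x,y)$ at radius $\varepsilon$ if it certifies the closed $\varepsilon$-ball around $x$. Condition (2) implies robustness and the barrier inequality $\dot h_y\ge-h_y+\frac12$. Thus the three certificate conditions of [1, Sec. IV] hold, with margins, on the entire set of perturbed final states.

Compact sets $S_1,\dots,S_K\subset\mathbb R^d$ are *separable* if some diffeomorphism of $\mathbb R^d$ maps them into pairwise disjoint open convex sets.

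**Theorem 1** (Converse theorem). *For compact sets $S_1,\dots,S_K$, the following are equivalent.*

1) *Some NODE gives the label $y$ to all of $S_y$, for every $y$. Here the field may also depend continuously on time, with a uniform Lipschitz constant in $z$.*
2) *The sets are separable.*
3) *Some time-invariant NODE, whose field is a ReLU network with one hidden layer, certifies $S_y$ with label $y$ for every $y$.*

### B. Geometric tools

**Lemma 1** (Free direction). *If $v\neq0$ and no line parallel to $v$ meets two of the compact sets $S_y$, then they are separable.*

A *grid of spacing $\sigma$* has *cuts* $c_i+\sigma\mathbb Z$ in coordinate $i$. In a *random grid*, the $c_i$ are independent and uniform on $[0,\sigma]$. Let $Z_q$ be the set of points with at least $q$ coordinates on cuts.

**Lemma 2** (Squeezing). *Let $q\ge1$, and let $X$ be compact and disjoint from $Z_q$. There is a continuous map $G$, which is a uniform limit of diffeomorphisms, such that $\|G(z)-z\|_\infty<\sigma/2$ for all $z$ and $G(X)$ lies in finitely many affine subspaces of dimension $q-1$.*

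Let $\Omega$ be a compact convex set of dimension $j+1$ with relative boundary $\alpha$. Let $\beta$ be an embedded $(d-1-j)$-sphere that meets $\Omega$ in exactly one point. Suppose this point is not in $\alpha$, and that near it $\beta$ is a graph over a subspace complementary to $\Omega$. We call $(\alpha,\beta)$, or its image under a homeomorphism of $\mathbb R^d$, a *linked pair*.

**Lemma 3** (Linking; cf. [7]). *No locally uniform limit of homeomorphisms of $\mathbb R^d$ maps the members of a linked pair into disjoint open convex sets.*

## IV. THEORETICAL ANALYSIS

### A. Certified radius

**Definition 1.** The *guaranteed fraction* $\rho_p(d,n)$ is the supremum of all $\rho$ with the following property. For every dataset of at most $n$ points in $\mathbb R^d$, with any number of classes and margin $\gamma$, some NODE certifies all its points at radius $\rho\gamma$.

**Theorem 2** (Main result).

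1) *Let $p=\infty$ and $\rho<2/3$. There are $c>0$ and $d_0$ such that, if $d\ge d_0$, every dataset of at most $\exp(d^c)$ points is certified by some NODE at radius $\rho\gamma$.*
2) *Let $p=\infty$ and $d\ge10$. There is a two-class dataset of at most $d^2$ points on which no NODE is robust at radius $2\gamma/3$.*
3) *For $p<\infty$, the conclusion of part 1) holds for every $\rho<1$.*

*In particular, if $d\to\infty$ and $d^2\le n\le\exp(d^{o(1)})$, then*

$$\rho_p(d,n)\longrightarrow\begin{cases}1,&1\le p<\infty,\\ 2/3,&p=\infty.\end{cases} \tag{3}$$

*Remark 1.* Part 3) follows from Lemma 1 with a random direction. For $p=\infty$ that argument cannot pass $\rho=1/2$, because every line $\mathbb Rv$ comes within distance $1/2$ of some coordinate vector $e_i$. Part 1) requires a nonlinear deformation of the balls.

*Remark 2* (Other architectures). By Lemma 3, our impossibility results persist if (1) is preceded by an affine input layer into a state space of dimension at most $d$, as in the MNIST model of [1]. After padding with zeros, such a layer is a limit of invertible ones. The results also cover Euler schemes whose steps are invertible.

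One extra state coordinate removes the loss, by Lemma 1 with $v=e_{d+1}$. Nonlinear feature extractors are outside our scope.

The limit (3), with "robust" in place of "certified", also holds for leaky-ReLU networks of width $d$ and arbitrary depth. Their feature maps are limits of homeomorphisms, and they approximate every diffeomorphism of $\mathbb R^d$ uniformly on compact sets [16].

### B. Certified robustness probability

The generalization bound of [1] estimates the robustness probability of a trained model. We now bound how large this probability can be made.

For a distribution $\mathbb P$ on $\mathbb R^d\times[K]$, let $V_\varepsilon(\theta)$ be the probability that $\theta$ certifies $(x,y)$ at radius $\varepsilon$. Let $V^*_\gamma$ be the supremum, over all classifiers, of the probability that the whole open $\gamma$-ball around $x$ receives the label $y$.

**Theorem 3.** *For all $d,K\ge2$, $p\in[1,\infty]$, $\gamma>0$ and $0<\rho<1$,*

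$$\Big(\frac{\rho}{40}\Big)^{m}\le\sup_{\mathbb P}\Big[V^*_\gamma-\sup_\theta V_{\rho\gamma}(\theta)\Big]\le(40\rho)^{m}. \tag{4}$$

*The lower bound holds even if certification is replaced by robustness.*

*Remark 3.* The lower bound is proved with a dataset of at most $(40/\rho)^m$ points, so Theorem 2 needs some restriction on size. For $\rho<1/40$, the loss in (4) is exponentially small in $d$. For $p=\infty$, $\rho\ge2/3$ and $d\ge10$, it is at least $d^{-2}$ by Theorem 2.

## V. AN EXTREMAL DATASET

This section proves part 2) of Theorem 2.

**Data.** The first class is $A=\{2(e_i-e_j):i\ne j\}$. Write $[s,t,c]=(s,t,c,\dots,c)$. The second class $B$ consists of the ten points

$$[1,1,1],\ [3,1,1],\ [5,1,1],\ [5,-1,-1],\ [5,-3,-1],$$
$$[3,-5,-1],\ [1,-5,-1],\ [-1,-5,-1],\ [-1,-3,-1],\ [-1,-1,-1].$$

There are $d(d-1)+10\le d^2$ points in all. Each point of $B$ has all coordinates at least $1$, or all at most $-1$, or one of absolute value $5$. Its $\ell_\infty$ distance from $A$ is therefore at least $3$, with equality at $\mathbf 1$. Hence $\gamma=3/2$ and $2\gamma/3=1$.

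**The link.** Let $\beta$ be the closed polygon through $B$ in the listed order. Its edges have length $2$, so the unit balls around $B$ cover it. It meets $[-1,1]^d$ exactly in the diagonal from $-\mathbf 1$ to $\mathbf 1$. Let

$$\alpha=\{z:\max_iz_i=1,\ \min_iz_i=-1\}.$$

If $z\in\alpha$ has $z_i=1$ and $z_j=-1$, then $\|z-2(e_i-e_j)\|_\infty=1$. So the unit balls around $A$ cover $\alpha$.

The shear

$$H(z)=z+\Big(\frac{\max_iz_i+\min_iz_i}{2}-\frac1d\sum_iz_i\Big)\mathbf 1$$

is a homeomorphism that fixes the line $\mathbb R\mathbf 1$ pointwise. It maps $\{z\in[-1,1]^d:\max_i z_i+\min_i z_i=0\}$ onto the convex set

$$\Omega=\Big\{w:\sum_iw_i=0,\ \max_iw_i-\min_iw_i\le2\Big\},$$

and it maps $\alpha$ onto the relative boundary of $\Omega$. The curve $H(\beta)$ meets $\Omega$ only at $0$, where it runs along $\mathbb R\mathbf 1$. Thus $(\alpha,\beta)$ is a linked pair, and Lemma 3 excludes robustness at radius $1$. ∎

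## VI. CONCLUSIONS

Barrier certificates lose nothing relative to general NODEs. In high dimension, NODEs themselves can lose one third of the $\ell_\infty$ margin, and asymptotically no more on datasets of size $\exp(d^{o(1)})$. These are worst-case existence results: they do not bound network size or training time, and our constants $c$ and $d_0$ are not practical. It remains open whether the threshold $2/3$ holds for all datasets of size $e^{o(d)}$.

## REFERENCES

[1] R. Yang, R. Jia, X. Zhang, and M. Jin. "Certifiably robust neural ODE with learning-based barrier function". In: *IEEE Control Systems Letters* 7 (2023).

[2] R. Chen et al. "Neural ordinary differential equations". In: *NeurIPS* (2018).

[3] H. Yan et al. "On robustness of neural ordinary differential equations". In: *ICLR* (2020).

[4] Q. Kang et al. "Stable neural ODE with Lyapunov-stable equilibrium points for defending against adversarial attacks". In: *NeurIPS* (2021).

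[5] Y. Huang et al. "FI-ODE: Certified and robust forward invariance in neural ODEs". arXiv:2210.16940 (2022).

[6] E. Dupont, A. Doucet, and Y. W. Teh. "Augmented neural ODEs". In: *NeurIPS* (2019).

[7] J. Ren and L.-H. Lim. "Low-dimensional topology of deep neural networks". In: *ICML* (2026). arXiv:2606.31856.

[8] X.-S. Yang, X. Zhou, and Q. Zhou. "Relocation of compact sets in $\mathbb R^n$ by diffeomorphisms and linear separability of datasets in $\mathbb R^n$". arXiv:2604.21393 (2026).

[9] D. Ruiz-Balet and E. Zuazua. "Neural ODE control for classification, approximation, and transport". In: *SIAM Review* 65 (2023).

[10] L. Yu, X.-S. Gao, and L. Zhang. "Optimal robust memorization with ReLU neural networks". In: *ICLR* (2024).

[11] A. Egosi, G. Yehudai, and O. Shamir. "Logarithmic width suffices for robust memorization". arXiv:2502.11162 (2025).

[12] G. Głuch and R. Urbanke. "Constructing a provably adversarially-robust classifier from a high accuracy one". arXiv:1912.07561 (2019).

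[13] H. Federer and W. Fleming. "Normal and integral currents". In: *Annals of Mathematics* 72 (1960).

[14] G. Pisier. "Remarques sur un résultat non publié de B. Maurey". In: *Séminaire d'Analyse Fonctionnelle* (1980–81).

[15] P. Kidger and T. Lyons. "Universal approximation with deep narrow networks". In: *COLT* (2020).

[16] G. Hwang. "Minimum width for deep, narrow MLP: A diffeomorphism approach". arXiv preprint (2023).

[17] M. Leshno et al. "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function". In: *Neural Networks* 6 (1993).

[18] D. Rolfsen. *Knots and Links*. Publish or Perish, 1976.

## APPENDIX

### A. Proof of Theorem 1

The implication 3) ⇒ 1) is immediate. For 1) ⇒ 2), approximate the field by a smooth compactly supported one, uniformly near the trajectories from $\bigcup_yS_y$. By Grönwall's inequality, the new flow map still sends each $S_y$ into $\{h_y>0\}$.

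For 2) ⇒ 3), let $\Phi(S_y)\subset Q_y$, where the $Q_y$ are disjoint, open and convex. Give empty classes a zero row in $W$ and ignore them. Choose nonzero points $o_y\in\Phi^{-1}(Q_y)$ with distinct directions. Let $\chi_y\in C_c^\infty(Q_y)$ equal $1$ near the convex hull of $\Phi(S_y\cup\{o_y\})$, and put

$$f_0(z)=D\Phi(z)^{-1}\sum_y\chi_y(\Phi(z))\big(\Phi(o_y)-\Phi(z)\big).$$

The flow of $f_0$ carries $S_y$ uniformly to $o_y$, and $Df_0(o_y)=-\mathrm{Id}$.

Let row $y$ of $W$ be $Co_y/\|o_y\|_2$, with $C$ so large that $h_y(o_y)\ge2$ for all $y$. Let $L_h$ be a common Euclidean Lipschitz constant of the $h_y$. On a small closed Euclidean ball $N_y$ around $o_y$, we have $h_y\ge1$ and $L_h\|f_0\|_2<1/2$, and $f_0$ points strictly inward on $\partial N_y$. For some $T$, the time-$T$ flow maps each $S_y$ into the interior of $N_y$.

These properties survive a small uniform perturbation of $f_0$ on a large ball. ReLU networks with one hidden layer are dense in the continuous maps on that ball [17], so such a network has them too. Each $N_y$ is then forward invariant, and (2) follows. ∎

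### B. Proofs of Lemmas 1–3

*Lemma 1.* Let $\pi$ be the orthogonal projection onto $v^\perp$. The compact sets $\pi(S_y)$ are disjoint, so some smooth function $\psi$ equals $y$ on $\pi(S_y)$ for each $y$. For large $C$, the diffeomorphism $z\mapsto z+C\psi(\pi z)v$ sends the $S_y$ into disjoint open slabs. ∎

*Lemma 2.* By compactness, there is $\tau\in(0,\sigma/2)$ such that each point of $X$ has fewer than $q$ coordinates within $\tau$ of a cut. For every cut $c$ in coordinate $i$, let $g_i=c+\sigma/2$ on $[c+\tau,c+\sigma-\tau]$, and interpolate linearly elsewhere.

The map $G(z)=(g_i(z_i))_i$ moves each coordinate by at most $\sigma/2-\tau$. For $z\in X$, all but at most $q-1$ coordinates of $G(z)$ are midpoints between cuts, and only finitely many midpoints occur. Finally, mollifying $g_i$ and taking a convex combination with the identity gives diffeomorphisms of $\mathbb R$ that converge uniformly to $g_i$. ∎

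*Lemma 3.* The spheres are compact and the convex sets are open, so it suffices to consider homeomorphisms. We use standard properties of the linking number [18]. A linked pair has linking number $\pm1$, the intersection number of $\beta$ with the disc $\Omega$. Homeomorphisms preserve this number up to sign. Spheres in disjoint convex sets have linking number zero, since each contracts within its own set. ∎

### C. Proof of Theorem 2, part 1)

In this subsection $\|\cdot\|=\|\cdot\|_\infty$. Choose $\eta\in(0,1/4]$ with $D:=3+8\eta\le2/\rho$. Rescale so that the attack radius is $1$. Points with different labels are then at distance at least $D$. By Theorem 1, it suffices to show that the unions of unit cubes around the classes are separable.

Let $A$ be one class and $B$ the union of the others. Put $S=A+[-1,1]^d$ and $O=B+[-1,1]^d$. We prove the following.

**Claim.** *For every ball $Q$, some compactly supported diffeomorphism fixes $O$ pointwise and maps $S$ into an open ball disjoint from $Q$.*

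The claim implies separability by induction on the number of classes. Indeed, let $\Psi$ be a compactly supported diffeomorphism that maps the cubes of the other classes into disjoint open balls, one per class. Take $Q$ containing these balls and the support of $\Psi$. Apply the diffeomorphism of the claim, and then $\Psi$.

**Parameters.** Let $n\ge2$ be the size of the dataset, and let $I=[\lceil d/2\rceil]$. Set

$$\omega=2+2\eta,\qquad g=D-\omega=1+6\eta,$$
$$u=4\log_2n,\qquad \Lambda=2u\ln d,\qquad \lambda=\eta^{-1}\ln(2\Lambda),$$
$$\ell=\lceil u/\eta^2\rceil,\qquad q=\Big\lfloor \frac d{4\ell}\Big\rfloor,\qquad \xi=\frac{\eta q}{12d},\qquad R=\big\lceil3e^{2\lambda\omega}\xi^{-2}\ln(2d)\big\rceil.$$

We will use only $d\ge3$ and

$$q\ge1,\qquad \Lambda e^{\lambda\omega}\le |I|,\qquad R\log_2n<q. \tag{5}$$

When $d\ge4\ell$, each of $\ell$, $\Lambda e^{\lambda\omega}$, $d/q$ and $R$ is at most $(u\ln d)^{C}$, with $C$ depending only on $\eta$. Hence (5) holds for $n\le\exp(d^c)$ if $c=c(\eta)$ is small and $d$ is large.

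A *cluster* is a subset of $A$ whose points satisfy $\|(a-a')_I\|\le\omega$ pairwise. For a probability distribution $P$ supported on a cluster, define $M(P)\in\mathbb R^I$ by

$$M_i(P)=\lambda^{-1}\ln\mathbb E_{a\sim P}\,e^{\lambda a_i}.$$

Each $M_i(P)$ lies between the extreme values of $a_i$ on the support. The set $\mathcal M$ of all such vectors is compact. The next two lemmas show that points near $\mathcal M$ can escape from $B$, and that $\mathcal M$ is close to a low-dimensional set.

**Lemma 4** (Escape). *After reflecting suitable coordinates in $I$, the following holds. Let $P$ be supported on a cluster, and let $b\in B$ satisfy $\|(a-b)_I\|\ge D$ for all $a\in\operatorname{supp}P$. If $\|w-M(P)\|\le\eta$, then the ray $\{w-t\mathbf 1:t\ge0\}$ misses $b_I+[-1,1]^I$.*

*Proof.* Reflect the coordinates in $I$ independently, each with probability $1/2$. Let $r_0=\lfloor|I|/u\rfloor$, which is positive by (5). We show that with positive probability, both of the following hold for every $b\in B$.

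(i) For all $a^1,\dots,a^{r_0}$ in a common cluster, some $i\in I$ has $a^t_i-b_i\le\omega/2$ for all $t$.

(ii) Let $r\ge1$ and $a^1,\dots,a^r\in A$. Suppose that in at least $ur$ coordinates $i\in I$, the numbers $a^t_i-b_i$ are all at least $g$ or all at most $-g$. Then in some coordinate of $I$ they are all at most $-g$.

In (i), the numbers $a^t_i-b_i$ lie in an interval of length $\omega$, so at least one of the two orientations of coordinate $i$ works. A given choice of $b$ and the tuple thus fails with probability at most $2^{-|I|}\le n^{-4r_0}$. In (ii), the hypothesis does not depend on the reflections, and a given choice fails with probability at most $2^{-ur}=n^{-4r}$. The total failure probability is at most

$$n^{1-3r_0}+\sum_{r\ge1}n^{1-3r}\le\tfrac14+\tfrac27<1.$$

Fix reflections for which (i) and (ii) hold.

We pass from tuples to distributions as follows. Let $E_i$, $i\in I$, be subsets of $A$ such that every $r$-tuple from $\operatorname{supp}P$ lies in some $E_i$. Then $\sum_iP(E_i)^r\ge1$, so some $j$ satisfies

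$$P(E_j)\ge d^{-1/r}>0,\qquad 1-P(E_j)\le\frac{\ln d}{r}. \tag{6}$$

Write $x=(a-b)_I$ with $a\sim P$, and $\bar x=M(P)-b_I$, so that $e^{\lambda\bar x_i}=\mathbb Ee^{\lambda x_i}$. Suppose first that $x_i\le-D$ for some $i$ and some point of the support. Then $x_i\le-g$ on the whole support. Hence $w_i-b_i\le-g+\eta<-1$, and the ray misses the cube.

Otherwise, every point of the support has a coordinate with $x_i\ge D$. Let $N$ be the number of coordinates that occur in this way. In each of them, $x_i\ge g$ on the whole support. One of them, $i$, has $P(x_i\ge D)\ge1/N$. Therefore

$$e^{\lambda\bar x_i}\ge e^{\lambda g}\max\{1,e^{\lambda\omega}/N\}. \tag{7}$$

*Case $N\ge u$.* Apply (ii) and (6) with $r=\lfloor N/u\rfloor\ge N/(2u)$. Some $j$ has $P(x_j>-g)\le\Lambda/N$ and $P(x_j\le-g)>0$. The latter forces $x_j\le\omega-g$ on the support. Thus

$$e^{\lambda\bar x_j}\le e^{-\lambda g}\big(1+\Lambda e^{\lambda\omega}/N\big)\le2\Lambda e^{-\lambda g}\max\{1,e^{\lambda\omega}/N\}.$$

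Comparing with (7) gives $\bar x_i-\bar x_j\ge2g-\eta=2+11\eta$.

*Case $N<u$.* By (7), $\bar x_i\ge D-\lambda^{-1}\ln u\ge D-\eta$. Apply (i) and (6) with $r_0\ge|I|/(2u)$. Some $j$ has $P(x_j>\omega/2)\le\Lambda/|I|$ and $x_j\le3\omega/2$ on the support. By (5),

$$e^{\lambda\bar x_j}\le e^{\lambda\omega/2}\big(1+\Lambda e^{\lambda\omega}/|I|\big)\le2e^{\lambda\omega/2}.$$

Hence $\bar x_i-\bar x_j\ge D-\omega/2-2\eta=2+5\eta$.

In both cases, two coordinates of $w-b_I$ differ by more than $2$. This difference is constant along the ray, so the ray misses the cube. ∎

From now on, we work in the reflected coordinates.

**Lemma 5** (Compression). *There is a continuous map $G:\mathbb R^I\to\mathbb R^I$ that moves points by at most $\eta$, and a linear map $L:\mathbb R^I\to\mathbb R^{2q}$ that is injective on $G(\mathcal M)$.*

*Proof.* Let $\hat P$ be the empirical distribution of $R$ independent samples from a distribution $P$ on a cluster. The variable $e^{\lambda a_i}/\mathbb Ee^{\lambda a_i}$ has mean $1$ and lies in $[0,e^{\lambda\omega}]$. By Hoeffding's inequality, its empirical mean differs from $1$ by more than $\xi/2$ with probability at most

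$$2\exp(-R\xi^2e^{-2\lambda\omega}/2)<1/d.$$

Since $\lambda\ge1$, some sample has $\|M(\hat P)-M(P)\|\le\xi$. So $\mathcal M$ is covered by at most $n^R$ cubes of radius $\xi$.

Take a random grid of spacing $\eta$ in $\mathbb R^I$. Each of these cubes meets $Z_q$ with probability at most

$$\binom dq(2\xi/\eta)^q\le(e/6)^q<2^{-q}.$$

By (5), some grid has $Z_q\cap\mathcal M=\emptyset$. Let $G$ be given by Lemma 2. The differences of points of $G(\mathcal M)$ lie in finitely many linear subspaces of dimension at most $2q-1$. A generic linear map into $\mathbb R^{2q}$ is injective on each of them. ∎

Rescale $L$ so that $\|Lw\|\le\eta$ on the compact set $G(\mathcal M)$. By the Tietze extension theorem, there is a continuous map $\Gamma:\mathbb R^{2q}\to\mathbb R^I$ with

$$\Gamma(Lw)=w\qquad\text{for all }w\in G(\mathcal M). \tag{8}$$

**Admissible moves.** Write $z=(s,\zeta)$ in some linear coordinates. A map $F(s,\zeta)=(\psi(\zeta),\zeta)$ with $\psi$ continuous is *admissible* on a compact set $X$ if the segment from $z$ to $F(z)$ misses $O$ for every $z\in X$.

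Such a map is a uniform limit on $X$ of compactly supported diffeomorphisms that fix $O$. To see this, approximate $\psi$ by a smooth map $\tilde\psi$ for which the segments still miss $O$. Multiply the field $(\tilde\psi(\zeta)-s,0)$ by a compactly supported cutoff that equals $1$ on the segments and $0$ on $O$. Then run its flow for a long time.

The same conclusion holds for a composition of moves, each admissible on the image of the preceding ones. One approximates the last move first and proceeds backward, using uniform continuity. We construct four such moves.

**Move 1: flatten.** Choose disjoint blocks $J_1,\dots,J_{2q}\subset I^c$ of size $\ell$. For a sign vector $v_j$ supported on $J_j$, put

$$s_j(z)=\langle z,v_j\rangle/\ell,\qquad \pi_j(z)=(z-s_j(z)v_j)_{J_j}.$$

Since $n^2e^{-\eta^2\ell/2}<1$, Hoeffding's inequality gives a choice of $v_j$ such that

$$|s_j(a-a')|\le\eta\|(a-a')_{J_j}\|\qquad\text{for all }a,a'\in A.$$

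It follows that $|s_j(a-a')|\le2\eta\|\pi_j(a-a')\|$. Hence $\varphi_j(\pi_j a)=s_j(a)$ defines a $2\eta$-Lipschitz function on $\pi_j(A)$. Extend it to $\mathbb R^{J_j}$ with the same constant, and define the *registers*

$$r_j(z)=s_j(z)-\varphi_j(\pi_jz).$$

They depend only on $z_{I^c}$ and vanish on $A$. On $S$ they satisfy $|r_j|\le1+4\eta$.

Use the linear coordinates $(s,\zeta)$, where $s=(s_j)_j$ and $\zeta$ consists of all $\pi_jz$ and the coordinates outside the blocks. Let

$$F_1(z)=z-\sum_jr_j(z)v_j,$$

which replaces $s_j$ by $\varphi_j(\pi_jz)$. If $\|z-a\|\le1$ with $a\in A$, the segment from $z$ to $F_1(z)$ stays within $2+4\eta<D-1$ of $a$. So $F_1$ is admissible on $S$. All registers vanish on $X=F_1(S)$.

**Destinations.** The open sets

$$U_a=\{z:\|(z-a)_I\|<1+\eta,\ \|(z-a)_{I^c}\|<2+5\eta\},\qquad a\in A,$$

cover $X$. For $z\in X$, let $P_z(a)$ be proportional to the distance from $z$ to the complement of $U_a$. This distribution depends continuously on $z$, and its support is a cluster. Put $w(z)=G(M(P_z))$. Then

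$$\|w(z)-a_I\|\le\omega+\eta=2+3\eta\qquad\text{for all }a\in\operatorname{supp}P_z. \tag{9}$$

**Move 2: write.** For $z\in X$, let

$$F_2(z)=z+\sum_j[Lw(z)]_jv_j.$$

The registers vanish on $X$, so a point of $X$ is a continuous function of its coordinate $\zeta$. After a Tietze extension, $F_2$ therefore has the form $(\psi(\zeta),\zeta)$. Its segments stay within $2+6\eta<D-1$ of every $a\in\operatorname{supp}P_z$, so it is admissible. The registers now hold $r(F_2(z))=Lw(z)$.

**Move 3: read.** Let $F_3$ replace $z_I$ by $\Gamma(r(z))$, which is a function of $z_{I^c}$. By (8), for $z\in X$ the $I$-part of $F_3F_2(z)$ is $w(z)$. By (9), both ends of the corresponding segment are within $2+6\eta$ of every $a\in\operatorname{supp}P_z$. So $F_3$ is admissible on $F_2(X)$.

**Move 4: escape.** For $t>0$, let $F_4$ replace $z_I$ by $\Gamma(r(z))-t\mathbf 1$. Fix $z\in X$ and $b\in B$, and consider the segment starting at $F_3F_2(z)$.

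Suppose some $a\in\operatorname{supp}P_z$ has $\|(a-b)_{I^c}\|\ge D$. Then the $I^c$-part of the segment stays at distance at least $D-2-6\eta>1$ from $b_{I^c}$.

Otherwise, $\|(a-b)_I\|\ge D$ for all $a\in\operatorname{supp}P_z$. Lemma 4 then shows that the $I$-part of the segment misses $b_I+[-1,1]^I$.

Hence $F_4$ is admissible for every $t$. The set $F_4F_3F_2F_1(S)$ is a translate of a fixed compact set, and it tends to infinity with $t$. Take $t$ large and approximate the composition by a compactly supported diffeomorphism that fixes $O$. This proves the claim. ∎

### D. Proof of Theorem 2, part 3)

For each difference $x$ of two points with different labels, choose $x^*$ of dual norm $1$ with $\langle x^*,x\rangle=\|x\|_p$. Then $\|x^*\|_2\le d^{\max\{0,\,1/p-1/2\}}$. By Hoeffding's inequality and a union bound, some $v\in\{\pm1\}^d$ satisfies, for all these $x$,

$$|\langle x^*,v\rangle|\le3\sqrt{\ln n}\,\|x^*\|_2\le\kappa\|v\|_p,\qquad \kappa=3\sqrt{\ln n}\;d^{-\min\{1/2,\,1/p\}}.$$

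If $\|tv\|_p\ge2\|x\|_p$, then $\|x-tv\|_p\ge\|x\|_p$. Otherwise,

$$\|x-tv\|_p\ge\langle x^*,x-tv\rangle\ge(1-2\kappa)\|x\|_p.$$

For $n\le\exp(d^c)$ with $c=\min\{1/2,1/p\}$ and $d$ large, we have $1-2\kappa>\rho$. No line parallel to $v$ then meets two balls of radius $\rho\gamma$ with different labels. Lemma 1 and Theorem 1 finish the proof. ∎

### E. Proof of Theorem 3

Put $\varepsilon=\rho\gamma$.

**Upper bound.** We may assume $\rho<1/40$. Take a random grid of spacing $\sigma=2(\gamma-\varepsilon)d^{-1/p}$. For fixed $x$, the signed distances from its coordinates to the nearest cuts are independent and uniform on $[-\sigma/2,\sigma/2]$.

The unit $\ell_p$ ball of $\mathbb R^m$ lies in the $\ell_1$ ball of radius $m^{1-1/p}$, so its volume is at most $(2e)^mm^{-m/p}$. Using $\binom dm\le4^m$ and $d/m\le3$, we obtain

$$\Pr\big[\operatorname{dist}_p(x,Z_m)\le\varepsilon\big]\le\binom dm\Big(\frac{2e\varepsilon}{\sigma m^{1/p}}\Big)^m\le\Big(\frac{12e\rho}{1-\rho}\Big)^m\le(40\rho)^m.$$

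By Fubini's theorem, we may fix a grid for which this event has $\mathbb P$-probability at most $(40\rho)^m$.

Given a classifier, let $X_y$ be the set of points whose open $\gamma$-ball it labels $y$. These sets are closed and at mutual distance at least $2\gamma$. For $j\ge1$, let $S_y$ be the closed $\varepsilon$-neighborhood of

$$\{x\in X_y:\|x\|_p\le j,\ \operatorname{dist}_p(x,Z_m)\ge\varepsilon+1/j\}.$$

The $S_y$ are compact, miss $Z_m$, and are at mutual distance at least $2(\gamma-\varepsilon)$.

Apply Lemma 2 to their union. The map $G$ moves points by less than $\gamma-\varepsilon$ in $\ell_p$, so the sets $G(S_y)$ are disjoint. Their differences lie in finitely many linear subspaces of dimension at most $2m-1<d$. For $v$ outside these subspaces, no line parallel to $v$ meets two of the $G(S_y)$. By compactness, the same holds for a diffeomorphism close to $G$.

By Lemma 1 and Theorem 1, some NODE certifies all the $S_y$. Let $j\to\infty$ and take the supremum over classifiers.

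**Lower bound.** Write $\mathbb R^d=\mathbb R^m\times\mathbb R\times\mathbb R^{d-1-m}$, and put

$$\alpha=\{(x,t,0):\|(x,t)\|_p=2\gamma\},\qquad \beta=\{(0,t',w):\|(t'-2\gamma,w)\|_p=2\gamma\}.$$

The sphere $\beta$ meets the convex hull of $\alpha$ only at $0$, where it is a graph over $w$. So $(\alpha,\beta)$ is a linked pair.

Since $t'\ge0$ on $\beta$, the triangle inequality gives $\|(x,t-t')\|_p\ge|2\gamma-t'|$. Hence

$$\|(x,t-t',-w)\|_p\ge\|(t'-2\gamma,w)\|_p=2\gamma,$$

and the two spheres are at distance at least $2\gamma$.

As the two classes, take maximal $\varepsilon$-separated subsets of $\alpha$ and $\beta$. Their closed $\varepsilon$-balls cover the spheres. Both spheres have dimension at most $m$. Comparing volumes in a shell of thickness $\varepsilon$ bounds the size of each class by

$$(4/\rho+1)^{m+1}-(4/\rho-1)^{m+1}\le2(m+1)(5/\rho)^m.$$

Since $4(m+1)\le8^m$, there are at most $(40/\rho)^m$ points in all. The uniform distribution on them has $V^*_\gamma=1$. By Lemma 3, every NODE fails to be robust at radius $\varepsilon$ on at least one of them. ∎
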